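# Well-Posedness without Reflexivity: A Monotone Substitute for the Duality Map in Weakly Compactly Generated Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The duality map of a Banach space is onto only if the space is reflexive. We show that this obstruction disappears if one allows operators that are not gradients. Every weakly compactly generated Banach space $E$, and in particular every separable one, carries a bounded, coercive, demicontinuous, strictly monotone bijection $R:E\to E^*$ whose variational inequality is well-posed on every nonempty closed convex set. A monotone operator $T$ on such a space is maximal of type (D) if and only if $T+\lambda R$ is onto for every $\lambda>0$. This extends the Minty–Rockafellar theorem, with exact solutions, beyond reflexive spaces. For separable $E$, one can choose $R$ norm continuous exactly when $E^*$ is separable. In separable spaces we also prove well-posedness in the generalized sense for compact or small Lipschitz perturbations of $R$ on bounded sets. There the constraints may depend on the unknown, continuously and with totally bounded range for the Hausdorff distance.

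**Keywords** Well-posedness · Variational and quasivariational inequalities · Nonreflexive Banach spaces · Monotone operators of type (D) · Measure of noncompactness

## 1 Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $K\subseteq E$ is nonempty, closed and convex. Take multivalued maps $S:K\to2^K$ and $F:K\to2^{E^*}$ with nonempty values, and a convex function $f:K\to\mathbb R$. The mixed quasivariational inequality asks for $x_0\in K$ and $u_0\in F(x_0)$ with

$$\text{(MQVI)}\qquad x_0\in S(x_0)\quad\text{and}\quad\langle u_0,x_0-y\rangle+f(x_0)-f(y)\le0,\quad\forall y\in S(x_0).$$

When $S(x)=K$ for all $x$, this is the mixed variational inequality

$$\text{(MVI)}\qquad\langle u_0,x_0-y\rangle+f(x_0)-f(y)\le0,\quad\forall y\in K.$$

The choice $f=0$ gives the ordinary variational inequality. If also $K=E$, one obtains the inclusion $0\in F(x_0)$.

Well-posedness and L-well-posedness of quasivariational inequalities were introduced by Lignola (Ref. [15]). Ceng, Hadjisavvas, Schaible and Yao (Ref. [5]) studied them for a class of problems containing (MQVI). Under continuity assumptions, they showed that well-posedness holds exactly when the sets $Q_\varepsilon$ of approximate solutions are nonempty and their diameters tend to zero. For well-posedness in the generalized sense, the diameter is replaced by a regular measure of noncompactness. These criteria are valid in every Banach space, but Ref. [5] derives well-posedness from the data alone only in finite dimensions. We ask whether a single operator can satisfy the criteria on all closed convex sets when no compactness is available.

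In reflexive spaces the answer is classical. After a renorming, the duality map $J$ has this property (Refs. [8, 10]). Moreover, by the theorem of Minty and Rockafellar (Refs. [18, 20]), a monotone operator $T$ is maximal if and only if $T+\lambda J$ is onto for every $\lambda>0$. Much of the theory of monotone operators rests on this fact (Ref. [4]). General existence results for quasivariational inequalities, such as that of Kanzow and Steck (Ref. [14]), likewise rely on weak compactness.

For nonreflexive spaces the known results point the other way. By James's theorem (Ref. [13]), $J$ is never onto, and its variational inequality has no solution on some closed half-space. Orihuela and Ruiz Galán (Ref. [19]) and Saint Raymond (Ref. [21]) showed that no other potential helps: if the subdifferential of a continuous convex function on $E$ is onto, then $E$ is reflexive.

The available substitutes are approximate. For maximal monotone operators of type (D), Gossez (Ref. [11]) solved the regularized inclusion approximately, or in the bidual. Marques Alves and Svaiter (Refs. [16, 17]) characterized this class by approximate surjectivity. Variational principles such as Ekeland's (Ref. [9]) give exact solutions, but with a perturbation that depends on the problem. Outside type (D), even the sum theorem fails, as Yang recently showed (Ref. [24]).

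In this paper we construct one operator that gives exact solutions to all the regularized problems of type (D). Let $E$ be weakly compactly generated, that is, the closed linear span of a weakly compact set. This covers all reflexive spaces and all separable spaces, among them $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$. We define an explicit strictly monotone, demicontinuous operator $R:E\to E^*$ such that, in an equivalent norm,

$$\|Rx\|\le2\|x\|\quad\text{and}\quad\langle Rx,x\rangle\ge\|x\|^2 .$$

It has the following properties.

(a) For every $K$, every convex lower semicontinuous $f$ and every $p\in E^*$, problem (MVI) with $F=R-p$ is well-posed and L-well-posed. In particular, $R$ maps $E$ bijectively onto $E^*$ (Corollary 3.1).

(b) A monotone operator $T$ is maximal of type (D) if and only if $T+\lambda R$ is onto for every $\lambda>0$. The resolvents $(T+\lambda R)^{-1}$ are then single-valued and norm continuous (Theorem 3.1).

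(c) For separable $E$, one can choose $R$ to be a homeomorphism of $E$ onto $E^*$ if and only if $E^*$ is separable (Corollary 3.2).

(d) Let $E$ be separable, $K$ bounded and $f$ Lipschitz. Let $S$ have closed convex values, and be continuous with totally bounded range for the Hausdorff distance. Then (MQVI) is well-posed in the generalized sense for every continuous compact perturbation of $R$, and for every perturbation with a small Lipschitz constant. The measure of noncompactness of $Q_\varepsilon$ is $O(\sqrt\varepsilon)$ (Theorem 4.1).

To our knowledge, no operator with property (a) has been published for any nonreflexive space. Some hypothesis on $E$ is needed, since no single-valued operator on $\ell_\infty$ has this property (Remark 3.1).

The construction was suggested by the criterion of Ref. [5]. In a separable space, the Hausdorff measure of noncompactness is determined by the distances to an increasing sequence of finite-dimensional subspaces (cf. Ref. [1]). We build $R$ from these distances. Its monotonicity comes from a summation identity that underlies Gossez's skew operator (Ref. [12]) and the examples of Ref. [2], where it is used to produce pathologies. A continuous version appears in Tanaka's estimate for the Skorokhod problem (Ref. [23]). Our passage to the limit is modelled on Browder's condition $(S)_+$ (Ref. [4]).

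Section 2 contains the definitions, the construction of $R$ and the inequality on which all our results rest. Statements (a)–(c) are proved in Sect. 3, and statement (d) in Sect. 4.

## 2 Preliminaries

We write $d(x,A)$ for the distance from a point to a set, and $H(A,A')$ for the Hausdorff distance between bounded sets. The Hausdorff measure of noncompactness $\chi(A)$ is the infimum of those $r>0$ for which finitely many balls of radius $r$ cover $A$. The Kuratowski measure satisfies $\chi\le\alpha\le2\chi$. A single-valued map into $E^*$ is *demicontinuous* if it is norm-to-weak* continuous. The abbreviations lsc and usc stand for lower and upper semicontinuous.

**Definition 2.1** (Ref. [5]) A sequence $\{x_n\}$ in $K$ is *approximating* for (MQVI) if there are $\varepsilon_n\downarrow0$ and $u_n\in F(x_n)$ with

$$d(x_n,S(x_n))\le\varepsilon_n,\qquad\langle u_n,x_n-y\rangle+f(x_n)-f(y)\le\varepsilon_n,\quad\forall y\in S(x_n).$$

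It is *L-approximating* if these inequalities hold with every $v\in F(y)$ in place of $u_n$.

The problem is *well-posed* if it has exactly one solution and all approximating sequences converge to it in norm. It is *well-posed in the generalized sense* if it has a solution and each approximating sequence has a subsequence converging in norm to a solution. Using L-approximating sequences instead gives the two notions of *L-well-posedness*.

For $\varepsilon>0$, the set $Q_\varepsilon$ consists of those $x\in K$ such that $d(x,S(x))<\varepsilon$ and some $u\in F(x)$ satisfies $\langle u,x-y\rangle+f(x)-f(y)\le\varepsilon$ for all $y\in S(x)$.

**Definition 2.2** A monotone operator $T:E\to2^{E^*}$, whose values may be empty, is of *type (NI)* if

$$\inf_{(y,v)\in\operatorname{gr}T}\langle x^{**}-y,\,u-v\rangle\le0,\qquad\forall(x^{**},u)\in E^{**}\times E^*.$$

For maximal monotone operators, type (NI) is the same as Gossez's type (D) (Ref. [16]), and we work with the former. The subdifferential of a proper convex lsc function is maximal monotone of type (NI). So is every maximal monotone operator on a reflexive space. See Refs. [3, 22] for these facts.

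We need the finite-dimensional case of a theorem of Debrunner and Flor (Ref. [7]).

**Lemma 2.1** *Let $\{(y_k,v_k):1\le k\le m\}\subseteq E\times E^*$ be monotone, let $P$ be the convex hull of the points $y_k$, and let $\varphi:P\to E^*$ be demicontinuous. Then some $x\in P$ satisfies $\langle\varphi(x)-v_k,x-y_k\rangle\ge0$ for all $k$.*

From now on, $E$ is weakly compactly generated. Then $E$ has an equivalent locally uniformly convex norm whose dual norm is strictly convex. If $E^*$ is separable, the dual norm can also be taken locally uniformly convex (Ref. [8, Chaps. II and VII]). We fix such a norm, and all constants below refer to it. The notions in Definitions 2.1 and 2.2 do not depend on this choice.

The duality map $J=\partial(\frac12\|\cdot\|^2)$ is now single-valued and demicontinuous. Along any sequence or filter,

$$\langle Jx_i-Jx,x_i-x\rangle\to0\quad\Longrightarrow\quad\|x_i-x\|\to0.\tag{1}$$

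Indeed, the expression on the left is a sum of three nonnegative terms,

$$(\|x_i\|-\|x\|)^2+\bigl(\|x_i\|\|x\|-\langle Jx_i,x\rangle\bigr)+\bigl(\|x_i\|\|x\|-\langle Jx,x_i\rangle\bigr).$$

If it tends to zero, then $\|x_i\|\to\|x\|$ and $\langle Jx,x_i\rangle\to\|x\|^2$. Hence $\|x_i+x\|\to2\|x\|$, and local uniform convexity gives (1). In particular, $J$ is strictly monotone.

Next, fix closed convex sets

$$\{0\}=W_1\subseteq W_2\subseteq\cdots$$

whose union is dense in $E$ and whose bounded subsets are relatively weakly compact. If $E$ is separable, we take finite-dimensional subspaces. Otherwise we take $W_n=(n-1)W$, where $W$ is a symmetric, convex, weakly compact set with dense span. Put

$$d_n(x)=d(x,W_n),\qquad c_n(x)=d_n(x)-d_{n+1}(x).$$

The functions $d_n$ are convex and 1-Lipschitz, $d_1(x)=\|x\|$, and $d_n(x)\downarrow0$. Thus $c_n\ge0$ and $\sum_{n\ge N}c_n(x)=d_N(x)$.

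Suppose that $d_n(x)>0$ and $g\in\partial d_n(x)$. Then $\|g\|\le1$, and $\langle g,x-w\rangle\ge d_n(x)$ for all $w\in W_n$, so $\|g\|=1$. As the dual norm is strictly convex, the convex set $\partial d_n(x)$ has only one element, which we call $g_n(x)$. If $d_n(x)=0$, we set $g_n(x)=0$, which again belongs to $\partial d_n(x)$. Define

$$Bx=\sum_{n=1}^\infty c_n(x)\,g_n(x),\qquad R=J+B.\tag{2}$$

The series converges absolutely, and its tail from index $N$ has norm at most $d_N(x)$.

**Lemma 2.2** *The operator $B$ is monotone. The operator $R$ is strictly monotone and demicontinuous, and*

$$\|Rx\|\le2\|x\|,\qquad\langle Rx,x\rangle\ge\|x\|^2.\tag{3}$$

*If the dual norm is locally uniformly convex, then $R$ is norm continuous.*

*Proof* Let $\{t_n\}$ be a real sequence of bounded variation that tends to zero. Since $(t_n-t_{n+1})t_n=\frac12(t_n^2-t_{n+1}^2)+\frac12(t_n-t_{n+1})^2$, we have

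$$\sum_{n\ge N}(t_n-t_{n+1})\,t_n\ge\tfrac12t_N^2.\tag{4}$$

The coefficients in (2) are nonnegative, so the subgradient inequality gives

$$\langle Bx,x-z\rangle\ge\sum_{n}c_n(x)\bigl(d_n(x)-d_n(z)\bigr),\qquad\forall x,z\in E.\tag{5}$$

Interchange $x$ and $z$ and add the two inequalities. With $t_n=d_n(x)-d_n(z)$, we get

$$\langle Bx-Bz,x-z\rangle\ge\sum_n(t_n-t_{n+1})t_n\ge0.$$

Thus $B$ is monotone and $R$ is strictly monotone. Since $B0=0$ and $\|Bx\|\le\|x\|$, (3) follows.

Let $x_k\to x$. If $d_n(x)>0$, then every weak* cluster point of $\{g_n(x_k)\}_k$ lies in $\partial d_n(x)$, so $g_n(x_k)\to g_n(x)$ weakly*. If $d_n(x)=0$, then $c_n(x_k)\to0$. Hence every term of the series is demicontinuous. Its tail at $x_k$ has norm at most $d_N(x)+\|x_k-x\|$, so $B$ and $R$ are demicontinuous.

If the dual norm is locally uniformly convex, then weak* convergence together with convergence of the norms implies norm convergence. The same argument then shows that $J$ and $B$ are norm continuous. □

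Weak* compact sets need not be sequentially compact, so we use ultrafilters. A *family* $(x_i)$ will be indexed by a set carrying a fixed ultrafilter, and $\lim_i$ will denote the limit along it.

**Definition 2.3** Let $(x_i,u_i)$ be a bounded family in $E\times E^*$. Let $x^{**}$ be the weak* limit of $(x_i)$ in $E^{**}$, and let $u$ be the weak* limit of $(u_i)$ in $E^*$. The *defect* of the family is

$$\Delta(x_i,u_i)=\lim_j\lim_i\langle u_i,x_i-x_j\rangle=\lim_i\langle u_i,x_i\rangle-\langle x^{**},u\rangle.$$

We also set $\omega(x_i)=\inf_n\lim_id_n(x_i)$.

The order of the two limits in $\Delta$ is essential. The defect is linear in $(u_i)$, and it vanishes when $(u_i)$ converges in norm. If $x^{**}=x\in E$, it equals $\lim_i\langle u_i,x_i-x\rangle$.

The next result takes the place of weak compactness in all that follows.

**Proposition 2.1** *Let $(x_i)$ be a bounded family in $E$.*

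(i) $\Delta(x_i,Jx_i)\ge0$ *and* $\Delta(x_i,Bx_i)\ge\frac12\,\omega(x_i)^2$.

(ii) *If $\Delta(x_i,Rx_i)\le0$, then $(x_i)$ converges in norm to a point of $E$.*

*Proof* (i) The first inequality follows from $\langle Jx_i,x_i-x_j\rangle\ge\frac12\|x_i\|^2-\frac12\|x_j\|^2$.

For the second, put $a_n=\lim_id_n(x_i)$ and $b_n=a_n-a_{n+1}$. Then $a_n\downarrow\omega:=\omega(x_i)$, $b_n\ge0$ and $\sum_nb_n<\infty$. Fix $z\in E$ and $N\in\mathbb N$. By (4), and because $d_n(z)$ decreases in $n$,

$$\sum_{n\ge N}c_n(x_i)d_n(x_i)\ge\tfrac12d_N(x_i)^2,\qquad\sum_{n\ge N}c_n(x_i)d_n(z)\le d_N(x_i)\,d_N(z).$$

Insert these estimates in (5). Only finitely many terms remain, so we may pass to the limit in $i$:

$$\lim_i\langle Bx_i,x_i-z\rangle\ge\sum_{n<N}b_n\bigl(a_n-d_n(z)\bigr)+\tfrac12a_N^2-a_Nd_N(z).$$

Now let $N\to\infty$. Since $d_N(z)\to0$, we obtain

$$\lim_i\langle Bx_i,x_i-z\rangle\ge\sum_{n=1}^\infty b_n\bigl(a_n-d_n(z)\bigr)+\tfrac12\omega^2.$$

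Finally, take $z=x_j$ and pass to the limit in $j$. The $n$th term of the series tends to zero, and its absolute value is at most $b_n\sup_i\|x_i\|$. Hence the whole series tends to zero, and (i) follows.

(ii) By (i), the hypothesis forces $\omega=0$ and $\Delta(x_i,Jx_i)=0$. Fix $n$ and let $w_i$ be a point of $W_n$ nearest to $x_i$. Such a point exists because bounded closed convex subsets of $W_n$ are weakly compact. For the same reason, the bounded family $(w_i)$ converges weakly to some $w\in W_n$. By weak* lower semicontinuity of the norm, $\|x^{**}-w\|\le a_n$.

Since $a_n\to0$ and $E$ is closed in $E^{**}$, it follows that $x^{**}=x\in E$. Thus $x_i\to x$ weakly, and

$$\lim_i\langle Jx_i-Jx,x_i-x\rangle=\Delta(x_i,Jx_i)=0.$$

By (1), $x_i\to x$ in norm. □

## 3 Surjectivity and the Case of a Unique Solution

We begin with the extension of the Minty–Rockafellar theorem.

**Theorem 3.1** *Let $E$ be weakly compactly generated, let $R$ be given by (2), and let $T:E\to2^{E^*}$ be monotone. The following are equivalent:*

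(i) *$T$ is maximal monotone of type (NI);*

(ii) *$(T+\lambda R)(E)=E^*$ for every $\lambda>0$.*

*When they hold, each map $(T+\lambda R)^{-1}:E^*\to E$ is single-valued and norm continuous.*

Condition (NI) enters through the following lemma, which is needed again in Sect. 4.

**Lemma 3.1** *Let $T$ be monotone of type (NI). Let $(x_i,u_i)$ be a bounded family such that*

$$\lim_i\langle u_i-v,x_i-y\rangle\ge0,\qquad\forall(y,v)\in\operatorname{gr}T.\tag{6}$$

*Then $\Delta(x_i,u_i)\ge0$.*

*Proof* In the notation of Definition 2.3, the limit in (6) equals

$$\lim_i\langle u_i,x_i\rangle-\langle u,y\rangle-\langle x^{**},v\rangle+\langle v,y\rangle=\Delta(x_i,u_i)+\langle x^{**}-y,u-v\rangle.$$

The infimum of the last term over $\operatorname{gr}T$ is at most zero, so $\Delta(x_i,u_i)\ge0$. □

*Proof of Theorem 3.1* Assume (i). Fix $\lambda>0$, $p\in E^*$ and $(y_0,v_0)\in\operatorname{gr}T$. Let $I$ be the collection of finite subsets of $\operatorname{gr}T$ that contain $(y_0,v_0)$. Choose an ultrafilter on $I$ containing all the sets $\{i\in I:(y,v)\in i\}$ with $(y,v)\in\operatorname{gr}T$.

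For each $i\in I$, Lemma 2.1 provides $x_i\in E$ such that $u_i=p-\lambda Rx_i$ satisfies

$$\langle u_i-v,x_i-y\rangle\ge0,\qquad\forall(y,v)\in i.$$

Taking $(y,v)=(y_0,v_0)$ and using (3), we get

$$\lambda\|x_i\|^2\le2\lambda\|x_i\|\|y_0\|+\|p-v_0\|\bigl(\|x_i\|+\|y_0\|\bigr).\tag{7}$$

So the family $(x_i,u_i)$ is bounded. It satisfies (6) by the choice of the ultrafilter. Lemma 3.1 gives

$$0\le\Delta(x_i,u_i)=-\lambda\,\Delta(x_i,Rx_i).$$

By Proposition 2.1(ii), $(x_i)$ converges in norm to some $x\in E$. By demicontinuity, $u_i\to p-\lambda Rx$ weakly*. Hence (6) becomes

$$\langle p-\lambda Rx-v,x-y\rangle\ge0,\qquad\forall(y,v)\in\operatorname{gr}T.$$

Since $T$ is maximal, $p-\lambda Rx\in T(x)$. This proves (ii).

Next, let $p_n\to p$, and suppose that $p_n\in(T+\lambda R)(x_n)$ and $p\in(T+\lambda R)(x)$. Estimate (7) holds for $x_n$ with $p_n$ in place of $p$, so $\{x_n\}$ is bounded. As $T$ and $B$ are monotone,

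$$0\le\lambda\langle Jx_n-Jx,x_n-x\rangle\le\langle p_n-p,x_n-x\rangle\to0.$$

By (1), $x_n\to x$. This proves that the inverse is continuous and, on taking constant sequences, that it is single-valued.

Conversely, assume (ii). Let $(x,u)\in E\times E^*$ be monotonically related to $\operatorname{gr}T$. Choose $(y,v)\in\operatorname{gr}T$ with $v+Ry=u+Rx$. Then

$$0\le\langle v-u,y-x\rangle=-\langle Ry-Rx,y-x\rangle.$$

Strict monotonicity gives $y=x$, and hence $v=u$. Thus $T$ is maximal.

Finally, let $(x^{**},u)\in E^{**}\times E^*$ and $\lambda>0$. Choose $(y,v)\in\operatorname{gr}T$ with $v+\lambda Ry=u$. By (3),

$$\langle x^{**}-y,u-v\rangle=\lambda\langle x^{**}-y,Ry\rangle\le\lambda\bigl(2\|x^{**}\|\|y\|-\|y\|^2\bigr)\le\lambda\|x^{**}\|^2.$$

Letting $\lambda\downarrow0$ shows that $T$ is of type (NI). □

We turn to well-posedness. In the next statement, $f$ is extended by $+\infty$ and $G$ by the empty set outside $K$.

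**Theorem 3.2** *Let $E$ be weakly compactly generated and let $K\subseteq E$ be nonempty, closed and convex. Let $f:K\to\mathbb R$ be convex and lsc, and let $G:K\to2^{E^*}$ be monotone with nonempty values. The following are equivalent:*

(i) *$G+\partial f$ is maximal monotone of type (NI);*

(ii) *for all $\lambda>0$ and $p\in E^*$, problem* (MVI) *with $F=G+\lambda R-p$ has a solution;*

(iii) *all these problems are well-posed and L-well-posed.*

*Proof* A point $x$ solves the problem in (ii) exactly when $p\in(G+\partial f+\lambda R)(x)$. Hence (i) and (ii) are equivalent by Theorem 3.1. Clearly (iii) implies (ii).

Assume (ii), and let $x_0$ be a solution, with corresponding $u_0\in F(x_0)$. Suppose that $z\in K$ and $u\in F(z)$ satisfy

$$\langle u,z-x_0\rangle+f(z)-f(x_0)\le\varepsilon.\tag{8}$$

Adding (MVI) with $y=z$ gives $\langle u-u_0,z-x_0\rangle\le\varepsilon$. Since $G$ and $B$ are monotone,

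$$\lambda\langle Jz-Jx_0,z-x_0\rangle\le\varepsilon.\tag{9}$$

Any solution satisfies (8) with $\varepsilon=0$, so it equals $x_0$. The terms of an approximating sequence satisfy (8) with $\varepsilon=\varepsilon_n$, so they converge to $x_0$ by (9) and (1).

Now let $\{x_n\}$ be L-approximating. Put $y_n=\frac12(x_n+x_0)$ and choose $v_n\in F(y_n)$. We have $x_n-y_n=y_n-x_0$, and convexity gives $f(y_n)-f(x_0)\le f(x_n)-f(y_n)$. Therefore

$$\langle v_n,y_n-x_0\rangle+f(y_n)-f(x_0)\le\langle v_n,x_n-y_n\rangle+f(x_n)-f(y_n)\le\varepsilon_n.$$

This is (8) for $z=y_n$. Hence $y_n\to x_0$, and so $x_n\to x_0$. □

**Corollary 3.1** *Let $E$ be weakly compactly generated. For every nonempty closed convex $K$, every convex lsc $f:K\to\mathbb R$, every $\lambda>0$ and every $p\in E^*$, problem* (MVI) *with $F=\lambda R-p$ is well-posed and L-well-posed. Its solution is a norm continuous function of $p$. In particular, $R$ is a bijection of $E$ onto $E^*$ with norm continuous inverse.*

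*Proof* The operator $\partial f$ is maximal monotone of type (NI). Apply Theorem 3.2 with $G=0$ and Theorem 3.1 with $T=\partial f$. The last assertion is the case $K=E$, $f=0$, $\lambda=1$. □

**Corollary 3.2** *For a separable Banach space $E$, the following are equivalent:*

(i) *$E^*$ is separable;*

(ii) *the norm can be chosen so that $R$ is a homeomorphism of $E$ onto $E^*$;*

(iii) *there is a norm continuous monotone map of $E$ onto $E^*$.*

*In this case, the graph of every maximal monotone operator of type (NI) on $E$ is homeomorphic to $E^*$ in the norm topologies.*

*Proof* Lemma 2.2 and Corollary 3.1 show that (i) implies (ii). Trivially (ii) implies (iii). A continuous image of a separable space is separable, so (iii) implies (i).

For the last assertion, take $R$ as in (ii) and put $x(p)=(T+R)^{-1}p$. The map $(x,v)\mapsto v+Rx$ is continuous on $\operatorname{gr}T$. By Theorem 3.1, it has the continuous inverse $p\mapsto(x(p),\,p-Rx(p))$, defined on all of $E^*$. □

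**Example 3.1** On $c_0$, surjectivity can be checked by hand, without renorming. Let $W_n$ be the span of the first $n-1$ unit vectors, so that $d_n(x)=\sup_{k\ge n}|x_k|$. If $c_n(x)>0$, then $(\operatorname{sign}x_n)e_n\in\ell_1$ is a subgradient of $d_n$ at $x$. Formula (2) becomes

$$(Bx)_n=(\operatorname{sign}x_n)\Bigl(\sup_{k\ge n}|x_k|-\sup_{k>n}|x_k|\Bigr).$$

This operator is monotone by (4) and (5). Given $p\in\ell_1$, put $x_n=(\operatorname{sign}p_n)\sum_{k\ge n}|p_k|$. Then $x\in c_0$ and $d_n(x)=\sum_{k\ge n}|p_k|$, so $Bx=p$. By contrast, the range of the duality map of $c_0$ contains only finitely supported sequences.

**Remark 3.1** (a) If $E$ is not reflexive, then $R$ is not the gradient of a convex function, by the results of Refs. [19, 21] quoted in Sect. 1. In this case the duality map $J_0$ of any equivalent norm fails to be onto. Nevertheless, Theorem 3.1 shows that $J_0+\lambda R$ is onto for every $\lambda>0$.

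(b) Corollary 3.1 does not extend to all Banach spaces. Suppose that $F:X\to X^*$ is single-valued and that its variational inequality has exactly one solution on every nonempty closed convex subset of the Banach space $X$. Then $F$ has exactly one zero, say $z$. For $p\ne0$, let $x$ be the solution on the half-space $\{y:\langle p,y-z\rangle\ge1\}$. The functional $Fx$ is nonzero and bounded below on this half-space, so it is a positive multiple of $p$. It follows that $\operatorname{card}X^*\le\operatorname{card}X$. This fails for $X=\ell_\infty$, where the two cardinalities are $2^{\mathfrak c}$ and $\mathfrak c$.

## 4 Well-Posedness in the Generalized Sense

We now allow nonmonotone perturbations and constraints that depend on the unknown. In this section $E$ is separable, so the sets $W_n$ are finite-dimensional subspaces, and $K$ is bounded.

**Definition 4.1** Let $\kappa\ge0$. A map $G:K\to2^{E^*}$ is *$\kappa$-admissible* if $G(K)$ is bounded and

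$$\Delta(x_i,u_i)\ge-\kappa\,\omega(x_i)^2$$

for every family $(x_i,u_i)$ in its graph.

**Proposition 4.1** *Let $G:K\to2^{E^*}$ have bounded range.*

(i) *If the graph of $G$ lies in that of a monotone operator of type (NI), then $G$ is $0$-admissible.*

(ii) *If $G(K)$ is relatively norm compact, then $G$ is $0$-admissible.*

(iii) *If $G$ is single-valued and $L$-Lipschitz, then $G$ is $4L$-admissible.*

(iv) *The sum of a $\kappa$-admissible map and a $\kappa'$-admissible map is $(\kappa+\kappa')$-admissible.*

*Proof* Assertion (i) follows from Lemma 3.1. In case (ii), the family $(u_i)$ converges in norm, so the defect is zero. Assertion (iv) follows from the linearity of the defect.

For (iii), let $r>\omega(x_i)$ and choose $n$ with $\lim_id_n(x_i)<r$. The points of $W_n$ nearest to the $x_i$ converge in norm, because $W_n$ is finite-dimensional. Hence the ultrafilter contains a set $A$ such that $\|x_i-x_j\|\le2r$ for all $i,j\in A$. Fix $k\in A$. For $i,j\in A$,

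$$\langle Gx_i,x_i-x_j\rangle\ge\langle Gx_k,x_i-x_j\rangle-4Lr^2.$$

The iterated limit of the first term on the right is zero. Letting $r\downarrow\omega(x_i)$ completes the proof. □

The next theorem is an infinite-dimensional counterpart of Theorem 4.3 of Ref. [5]. Neither $K$ nor the values of $S$ are required to be weakly compact.

**Theorem 4.1** *Let $E$ be separable, let $K\subseteq E$ be nonempty, bounded, closed and convex, and let $f:K\to\mathbb R$ be convex and Lipschitz. Assume that:*

(i) *$S:K\to2^K$ has nonempty closed convex values, $S$ is continuous for the Hausdorff distance, and $\{S(x):x\in K\}$ is totally bounded for that distance;*

(ii) *$G:K\to2^{E^*}$ has nonempty, convex, weak\* compact values, and is norm-to-weak\* usc and $\kappa$-admissible;*

(iii) *$\lambda>2\kappa$.*

*Then* (MQVI) *with $F=G+\lambda R$ is well-posed in the generalized sense. Moreover,*

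$$\chi(Q_\varepsilon)^2\le\frac{2(1+M)}{\lambda-2\kappa}\,\varepsilon,\qquad\forall\varepsilon>0,\tag{10}$$

*where $M$ is the sum of $\sup\{\|u\|:u\in F(K)\}$ and the Lipschitz constant of $f$.*

Condition (i) holds, for instance, if $S(x)=m(x)+r(x)C\subseteq K$, where $C$ is nonempty, bounded, closed and convex, $m$ is continuous with relatively compact range, and $r\ge0$ is continuous and bounded.

Existence of solutions, convergence of approximating sequences and estimate (10) all follow from one lemma.

**Lemma 4.1** *Under the assumptions of Theorem 4.1, let $\varepsilon\ge0$. Let $(x_i,u_i)$ be a family in the graph of $F$ such that $\lim_id(x_i,S(x_i))\le\varepsilon$ and*

$$\lim_i\bigl[\langle u_i,x_i-y\rangle+f(x_i)-f(y)\bigr]\le\varepsilon+M\lim_id(y,S(x_i)),\qquad\forall y\in K.\tag{11}$$

*Then $(\frac\lambda2-\kappa)\,\omega(x_i)^2\le(1+M)\varepsilon$. If $\varepsilon=0$, then $(x_i)$ converges in norm to a solution of* (MQVI).

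*Proof* Take $y=x_j$ in (11), and use

$$d(x_j,S(x_i))\le d(x_j,S(x_j))+H(S(x_i),S(x_j)).$$

By total boundedness, for each $\delta>0$ the ultrafilter contains a set on which $H(S(x_i),S(x_j))\le\delta$. So the iterated limit of the last term is zero. The terms involving $f$ cancel in the iterated limit. Hence

$$\Delta(x_i,u_i)\le(1+M)\varepsilon.$$

Write $u_i=v_i+\lambda Rx_i$ with $v_i\in G(x_i)$. By admissibility and Proposition 2.1(i),

$$\Delta(x_i,u_i)=\Delta(x_i,v_i)+\lambda\Delta(x_i,Rx_i)\ge\bigl(\tfrac\lambda2-\kappa\bigr)\omega(x_i)^2.$$

This proves the estimate.

Suppose now that $\varepsilon=0$. Then $\omega(x_i)=0$, so $\Delta(x_i,v_i)\ge0$, and therefore $\Delta(x_i,Rx_i)\le0$. By Proposition 2.1(ii), $(x_i)$ converges in norm to some $x\in K$. Continuity of $S$ gives $x\in S(x)$.

Since $G$ is usc with weak* compact values and $R$ is demicontinuous, the weak* limit $u$ of $(u_i)$ lies in $F(x)$. For $y\in S(x)$ the right-hand side of (11) vanishes, so $\langle u,x-y\rangle+f(x)-f(y)\le0$. Thus $x$ is a solution. □

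*Proof of Theorem 4.1* We first construct a solution. Consider the pairs $i=(k,Y)$ with $k\in\mathbb N$ and $Y\subseteq K$ finite. Order them componentwise, and choose an ultrafilter containing all the sets $\{i:i\ge i_0\}$.

Fix $i=(k,Y)$. Choose $z_1,\dots,z_m\in K$ such that every value of $S$ is within Hausdorff distance $1/k$ of some $S(z_l)$. Dividing the functions

$$x\mapsto\max\{0,\;2/k-H(S(x),S(z_l))\}$$

by their sum gives a continuous partition of unity $\rho_1,\dots,\rho_m$ on $K$. For each $l$, choose a nonempty polytope $P_l\subseteq S(z_l)$ such that $d(y,P_l)\le d(y,S(z_l))+1/k$ for all $y\in Y$. Put

$$K_i=\operatorname{co}(P_1\cup\dots\cup P_m),\qquad S_i(x)=\sum_l\rho_l(x)P_l\quad(x\in K_i).$$

The map $S_i:K_i\to2^{K_i}$ is continuous and has nonempty compact convex values. If $\rho_l(x)>0$, then $H(S(x),S(z_l))<2/k$. By convexity, it follows that

$$d(w,S(x))\le2/k\quad\forall w\in S_i(x),\qquad d(y,S_i(x))\le d(y,S(x))+3/k\quad\forall y\in Y.\tag{12}$$

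In finite dimensions, (MQVI) has a solution under the following conditions: the underlying set is compact and convex, $f$ is convex and continuous, the operator is usc, the constraint map is continuous, and both maps have nonempty compact convex values (Ref. [5, Theorem 4.3], which builds on Ref. [6]). We apply this in the linear span of $K_i$, restricting functionals to that span. We obtain $x_i\in S_i(x_i)$ and $u_i\in F(x_i)$ with

$$\langle u_i,x_i-w\rangle+f(x_i)-f(w)\le0,\qquad\forall w\in S_i(x_i).$$

The left-hand side is an $M$-Lipschitz function of $w\in K$. Hence (12) gives $d(x_i,S(x_i))\le2/k$ and

$$\langle u_i,x_i-y\rangle+f(x_i)-f(y)\le M\bigl(d(y,S(x_i))+3/k\bigr),\qquad\forall y\in Y.$$

Thus the family $(x_i,u_i)$ satisfies the hypotheses of Lemma 4.1 with $\varepsilon=0$, and (MQVI) has a solution.

Next, let $\{x_n\}$ be an approximating sequence, with corresponding $u_n$ and $\varepsilon_n$. The same Lipschitz estimate gives

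$$\langle u_n,x_n-y\rangle+f(x_n)-f(y)\le\varepsilon_n+M\,d(y,S(x_n)),\qquad\forall y\in K.\tag{13}$$

By Lemma 4.1, $\{x_n\}$ converges in norm to a solution along any free ultrafilter on $\mathbb N$. So it has a subsequence converging to a solution.

It remains to prove (10). The set $Q_\varepsilon$ is nonempty, since it contains the solutions. Put

$$s=\inf_n\sup_{x\in Q_\varepsilon}d_n(x).$$

Bounded subsets of $W_n$ are totally bounded, so $\chi(Q_\varepsilon)\le s$. Choose $x_n\in Q_\varepsilon$ with $d_n(x_n)\ge s-1/n$. Then $d_m(x_n)\ge s-1/n$ for all $m\le n$, so $\omega(x_n)\ge s$ along any free ultrafilter. With suitable $u_n\in F(x_n)$, these points satisfy (13) with $\varepsilon$ in place of $\varepsilon_n$. Lemma 4.1 now gives $(\frac\lambda2-\kappa)s^2\le(1+M)\varepsilon$, and (10) follows. □

For monotone perturbations there is a companion result on L-well-posedness.

**Theorem 4.2** *In addition to the assumptions of Theorem 4.1, let $G$ be monotone. Then* (MQVI) *with $F=G+\lambda R$ is L-well-posed in the generalized sense.*

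*Proof* Solutions exist by Theorem 4.1. Let $\{x_n\}$ be L-approximating. The nonempty closed convex subsets of $K$ form a complete metric space under $H$. So, after passing to a subsequence, we may assume that $H(S(x_n),C)\to0$ for one such set $C$. Theorem 4.1, applied to the constant constraint map $C$, gives $x_0\in C$ and $u_0\in F(x_0)$ with

$$\langle u_0,x_0-y\rangle+f(x_0)-f(y)\le M\,d(y,C),\qquad\forall y\in K.\tag{14}$$

Choose $x_n',z_n\in S(x_n)$ with $\|x_n'-x_n\|\to0$ and $z_n\to x_0$. Put $y_n=\frac12(x_n'+z_n)\in S(x_n)$, and take $v_n\in F(y_n)$. Then

$$x_n-y_n=y_n-x_0+o(1),\qquad f(y_n)-f(x_0)\le f(x_n)-f(y_n)+o(1).$$

Since $F$ is bounded and $\{x_n\}$ is L-approximating, it follows that

$$\langle v_n,y_n-x_0\rangle+f(y_n)-f(x_0)\le o(1).$$

Add (14) with $y=y_n$, noting that $d(y_n,C)\to0$. By monotonicity of $G$ and $B$, we get $\langle Jy_n-Jx_0,y_n-x_0\rangle\to0$. Hence $y_n\to x_0$ by (1), and so $x_n\to x_0$. Continuity of $S$ gives $C=S(x_0)$, and (14) shows that $x_0$ solves (MQVI). □

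**Remark 4.1** (a) With $J$ in place of $R$, Theorem 4.1 fails in every separable nonreflexive space, already for $G=0$, $f=0$ and $S\equiv K$. Indeed, by James's theorem some $p$ of norm one does not attain its norm. The set $K=\{x:\langle p,x\rangle\ge1,\ \|x\|\le2\}$ then has no element of least norm, so the variational inequality of $J$ on $K$ has no solution.

(b) A lower bound on $\lambda$ cannot be omitted, even when $G$ is linear and monotone. Gossez's operator $G:\ell_1\to\ell_\infty$ is continuous, linear and skew, and is not of type (NI) (Refs. [3, 12]). By Theorem 3.1, there are $\lambda>0$ and $p$ such that $G+\lambda R-p$ has no zero. Consider the variational inequality of this operator on a closed ball centered at the origin, of radius greater than $\|p\|/\lambda$. Taking $y=0$ and using (3), any solution $x$ would satisfy $\lambda\|x\|^2\le\|p\|\|x\|$. It would therefore be an interior point of the ball, and hence a zero of the operator. So this variational inequality has no solution.

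## References

1. Banaś, J., Goebel, K.: Measures of Noncompactness in Banach Spaces. Marcel Dekker, New York (1980)
2. Bauschke, H.H., Borwein, J.M., Wang, X., Yao, L.: Construction of pathological maximally monotone operators on non-reflexive Banach spaces. Set-Valued Var. Anal. **20**, 387–415 (2012)
3. Borwein, J.M., Yao, L.: Recent progress on monotone operator theory. arXiv:1210.3401 (2012)
4. Browder, F.E.: Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces. Proc. Sympos. Pure Math., vol. 18, Part 2. American Mathematical Society, Providence (1976)
5. Ceng, L.C., Hadjisavvas, N., Schaible, S., Yao, J.C.: Well-posedness for mixed quasivariational-like inequalities. J. Optim. Theory Appl. **139**, 109–125 (2008)
6. Chan, D., Pang, J.S.: The generalized quasi-variational inequality problem. Math. Oper. Res. **7**, 211–222 (1982)
7. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
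8. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
9. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
10. Fan, K., Glicksberg, I.: Some geometric properties of the spheres in a normed linear space. Duke Math. J. **25**, 553–568 (1958)
11. Gossez, J.-P.: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. J. Math. Anal. Appl. **34**, 371–395 (1971)
12. Gossez, J.-P.: On the range of a coercive maximal monotone operator in a nonreflexive Banach space. Proc. Am. Math. Soc. **35**, 88–92 (1972)
13. James, R.C.: Weakly compact sets. Trans. Am. Math. Soc. **113**, 129–140 (1964)
14. Kanzow, C., Steck, D.: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. SIAM J. Optim. **29**, 3174–3200 (2019)
15. Lignola, M.B.: Well-posedness and L-well-posedness for quasivariational inequalities. J. Optim. Theory Appl. **128**, 119–138 (2006)
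16. Marques Alves, M., Svaiter, B.F.: On Gossez type (D) maximal monotone operators. J. Convex Anal. **17**, 1077–1088 (2010)
17. Marques Alves, M., Svaiter, B.F.: On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces. J. Convex Anal. **18**, 209–226 (2011)
18. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
19. Orihuela, J., Ruiz Galán, M.: A coercive James's weak compactness theorem and nonlinear variational problems. Nonlinear Anal. **75**, 598–611 (2012)
20. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
21. Saint Raymond, J.: Weak compactness and variational characterization of the convexity. Mediterr. J. Math. **10**, 927–940 (2013)
22. Simons, S.: From Hahn–Banach to Monotonicity. Lecture Notes in Mathematics, vol. 1693. Springer, New York (2008)
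23. Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. **9**, 163–177 (1979)
24. Yang, W.: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification. arXiv:2609.10487 (2026)
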